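# Generalized Vector Variational Inequalities over Product Sets without Complete Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of set-valued vector variational inequalities over a countable product of closed convex sets in a Banach space, where the feasible set is weakly compact or a coercivity condition holds. Allevi, Gnudi and Konnov obtained solutions under relative pseudomonotonicity and complete continuity of the operators. We prove that relative quasimonotonicity is enough and that complete continuity can be omitted in two cases. Either the weighted cost mapping is upper semicontinuous, or it is upper semicontinuous along segments and the feasible set has an interior point. Upper semicontinuity and compactness of the values are required only in the strong operator topology.

**Key words:** Complete continuity, Existence results, Product sets, Relative quasimonotonicity, Set-valued mappings, Vector variational inequalities

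## 1. Introduction

Equilibrium models with several agents, each having several criteria, lead to systems of vector variational inequalities over a product of strategy sets. In infinite dimensions these sets are often only weakly compact, whereas the cost mapping is continuous only with respect to the norm. Generalized monotonicity is the usual means of reconciling the two topologies.

Konnov (2001), building on an idea of Rosen (1965), observed that monotonicity needs to hold only after the components of the cost mapping have been multiplied by positive weights. Allevi et al. (2001, 2004) carried this approach over to set-valued vector problems. The main theorem of Allevi et al. (2004) gives a solution on a weakly compact convex countable product. It assumes that the cost mapping is relatively $w$-pseudomonotone and that the weighted mapping is $u$-hemicontinuous, with compact values consisting of completely continuous operators. Relative monotonicity was further characterized by Allevi et al. (2007), and a scalar variant based on pseudomonotonicity in the sense of Brézis was treated by Ansari and Khan (2003).

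Complete continuity serves to make the sets in the dual (Minty) problem weakly closed, so that the Ky Fan Lemma applies; see also Daniilidis and Hadjisavvas (1996), who considered quasimonotone vector problems. These sets are complements of open convex sets, and without such an assumption they need not be weakly closed. The scalarization method of Konnov and Yao (1997) avoids the difficulty, but it requires generalized monotonicity of a fixed scalarization. A related obstacle arises for relaxed one-sided Lipschitz inclusions, where Rieger and Weth (2015) assume upper hemicontinuity along weakly convergent sequences.

In this paper, we obtain solutions without complete continuity, weak continuity or scalarization, and under relative $w$-quasimonotonicity only (Theorem 2). We assume weak compactness or coercivity, together with compactness of the values in the strong operator topology. The weighted mapping must be upper semicontinuous from the norm topology to the strong operator topology. If the feasible set has an interior point, upper semicontinuity along segments suffices, and for equal weight vectors so does $u$-hemicontinuity. We also extend the completely continuous case on weakly compact sets to the quasimonotone setting. We do not settle the case of a merely $u$-hemicontinuous mapping without complete continuity on a set with empty interior.

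The proof has two parts. We show that, if the system has no solution, all the relevant components have the same ratio of weights, which reduces the system to a single inequality. We then solve that inequality by a variational argument in the norm topology. Increasing the distance from a fixed point to a moving convex set recalls the method of Haugazeau (1968). Obtaining strong convergence from the differentiability of a supremum of distances is an idea from the theory of farthest points (Asplund, 1966).

## 2. Problem formulations and basic facts

Let $I$ be a finite or countable set, and let $E_s$, $s\in I$, be real Banach spaces. Let $E$ be a Banach space of families $d=(d_s)_{s\in I}$, $d_s\in E_s$, for which the coordinate maps $E\to E_s$ and the natural inclusions $E_s\to E$ are continuous. We suppose that replacing any set of entries of an element of $E$ by zeros gives an element of $E$. The $\ell_p$-sums and the $c_0$-sum are examples. Given closed convex sets $U_s\subseteq E_s$, put
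$$U=\{u\in E\mid u_s\in U_s,\ s\in I\},\tag{1}$$
and assume $U\neq\emptyset$. We write $B(x,r)$ for a closed ball and set $\operatorname{dist}(c,\emptyset)=+\infty$.

Let $F$ be a real Banach space, and let $C\ne F$ be a closed convex cone in $F$ with nonempty interior. *Unless stated otherwise, $E$ and $F$ carry their norm topologies and $L(E,F)$ carries the strong operator topology*, that is, the topology of pointwise convergence.

Let $G_s:U\to2^{L(E_s,F)}$, $s\in I$, have nonempty values, and put $G=(G_s\mid s\in I)$. The *system of generalized vector variational inequalities* (SGVVI) asks for $u^*\in U$ such that
$$G_s(u^*)(u_s-u_s^*)\not\subseteq-\operatorname{int}C\qquad\forall u_s\in U_s,\ s\in I.\tag{2}$$
Call an index $s$ *active* at $u\in U$ if $G_s(u)(v_s-u_s)\subseteq-\operatorname{int}C$ for some $v_s\in U_s$. Thus $u$ solves (2) exactly when no index is active at $u$.

For a family $\gamma=(\gamma_s)$ of positive numbers, $G^{(\gamma)}(u)$ denotes the set of operators
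$$d\mapsto\sum_{s\in I}\gamma_sg_sd_s,\qquad g_s\in G_s(u).$$
Whenever we use this symbol, we assume that all these series converge and define elements of $L(E,F)$.

For any convex set $U\subseteq E$ and any $T:U\to2^{L(E,F)}$ with nonempty values, the *generalized vector variational inequality* (GVVI) asks for $u^*\in U$ such that
$$T(u^*)(u-u^*)\not\subseteq-\operatorname{int}C\qquad\forall u\in U.\tag{3}$$
The *descent cone* of $T$ at $u$ is
$$K_T(u)=\{d\in E\mid T(u)d\subseteq-\operatorname{int}C\}.$$
It is closed under addition and under multiplication by positive numbers, and it does not contain $0$.

DEFINITION 1. The mapping $T$ is called

(a) *upper semicontinuous along segments* if its restriction to each segment in $U$ is upper semicontinuous;

(b) *$u$-hemicontinuous* if, for all $u,v\in U$, the mapping $t\mapsto T(u+t(v-u))(v-u)$ is upper semicontinuous at $0^+$;

(c) *coercive* if there are a weakly compact set $V\subseteq E$ and a point $\tilde v\in V\cap U$ such that $\tilde v-u\in K_T(u)$ for all $u\in U\setminus V$.

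Property (a) implies (b). By (b), if $d=v-u\in K_T(u)$, then $d\in K_T(u+td)$ for all small $t>0$. If $U$ is weakly compact, every mapping is coercive, with $V=U$.

LEMMA 1. *Let $T$ have nonempty compact values, and let its restriction to a set $Y\subseteq U$ be upper semicontinuous. Then $\{(u,d)\in Y\times E\mid d\in K_T(u)\}$ is open in $Y\times E$. In particular, each cone $K_T(u)$ is open.*

*Proof.* Suppose that $u_n\to u$ in $Y$, $d_n\to d\in K_T(u)$, $g_n\in T(u_n)$ and $g_nd_n\notin-\operatorname{int}C$. For each $e\in E$, the set $T(u)e$ is compact and $\operatorname{dist}(g_ne,T(u)e)\to0$. By the Banach–Steinhaus theorem, $(g_n)$ is bounded in norm. Hence $\operatorname{dist}(g_nd_n,T(u)d)\to0$. This is impossible, since $T(u)d$ is a compact subset of $-\operatorname{int}C$. For the last assertion take $Y=\{u\}$. □

A norm is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. We shall use the following known results.

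PROPOSITION 1.

(i) (Davis et al., 1974) *For each weakly compact set $W$ in a Banach space $E$ there is a reflexive Banach space $X$, continuously embedded in $E$, in which $W$ is contained and bounded.*

(ii) (Troyanski, 1971) *Every reflexive Banach space has an equivalent LUR norm.*

(iii) (see Phelps, 1993) *Every continuous convex function on a reflexive Banach space is Fréchet differentiable on a dense set.*

(iv) (Ekeland, 1974) *Let $\psi$ be a bounded upper semicontinuous function on a nonempty closed subset $Z$ of a Banach space, and let $\kappa>0$. Then there is $v\in Z$ such that $\psi(v)\ge\sup_Z\psi-\kappa$ and $\psi(x)\le\psi(v)+\kappa\|x-v\|$ for all $x\in Z$.*

(v) (Fan, 1961) *Let $A(v)$, $v\in U$, be weakly closed subsets of a nonempty weakly compact convex set $U$. If the convex hull of each finite set $\{v^1,\dots,v^n\}\subseteq U$ lies in $\bigcup_jA(v^j)$, then $\bigcap_{v\in U}A(v)\neq\emptyset$.*

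## 3. Relative monotonicity type properties

DEFINITION 2. The mapping $G$ is *relatively $w$-quasimonotone*, with positive weight vectors $\alpha$ and $\beta$, if for all $u,v\in U$
$$G^{(\beta)}(v)(u-v)\not\subseteq-C\ \Longrightarrow\ G^{(\alpha)}(u)(u-v)\not\subseteq-\operatorname{int}C.\tag{4}$$
A mapping $T:U\to2^{L(E,F)}$ is *$w$-quasimonotone* if (4) holds with $T$ in place of both $G^{(\alpha)}$ and $G^{(\beta)}$.

Replacing $-C$ by $-\operatorname{int}C$ in (4) gives the stronger property of relative $w$-pseudomonotonicity of Allevi et al. (2004). We shall use (4) in the form
$$u-v\in K_{G^{(\alpha)}}(u)\ \Longrightarrow\ G^{(\beta)}(v)(u-v)\subseteq-C.\tag{5}$$

Put $\lambda_s=\beta_s/\alpha_s$. Our first observation restricts the indices that can be active together.

LEMMA 2. *Let $U$ be given by (1) and let $G$ be relatively $w$-quasimonotone. Suppose that $G^{(\alpha)}$ has compact values and is upper semicontinuous along segments. If $r$ and $s$ are active at the same point, then $\lambda_r=\lambda_s$.*

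*Proof.* Write $K=K_{G^{(\alpha)}}$. Suppose that $r$ and $s$ are active at $u$ and that $q=\lambda_s/\lambda_r>1$. There are $w,n\in K(u)$, supported in the blocks $s$ and $r$ respectively, such that
$$P=u+[0,1]w+[0,1]n\subseteq U.$$
By Lemma 1, for small $t>0$ the point $x_0=u+t(w+n)$ lies in the relative interior of $P$ and satisfies $w,n\in K(x_0)$. Since $K(x_0)$ is open, it contains $kw-n$ and $n-\tau_0w$ for some $k,\tau_0>0$.

Let $O$ be the set of relative interior points $x$ of $P$ for which $w\in K(x)$ and $kw-n\in K(x)$. By Lemma 1, $O$ meets each line in the plane of $P$ in a relatively open set.

Suppose that $x\in O$, $\tau>0$ and $n-\tau w\in K(x)$. For small $t>0$, the point $x'=x-t(n-\tau w)$ belongs to $O$. By (5),
$$\lambda_r\,G^{(\alpha)}(x')(n-q\tau w)=G^{(\beta)}(x')(n-\tau w)\subseteq-C.$$
Adding a positive multiple of $w\in K(x')$, we obtain $n-\tau'w\in K(x')$ with $\tau'=(1+q)\tau/2$.

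Starting from $(x_0,\tau_0)$ and repeating this step, we reach $x\in O$ and $\tau>k$ with $n-\tau w\in K(x)$. Then
$$0=(n-\tau w)+(kw-n)+(\tau-k)w\in K(x),$$
a contradiction. □

Next, consider a convex set $U\subseteq E$, not necessarily a product, and sets $K(x)\subseteq E$, $x\in U$, with the following properties.

- **(K1)** $K(x)$ is closed under addition and under multiplication by positive numbers, and $0\notin K(x)$.
- **(K2)** If $x,y\in U$ and $y-x\in K(y)$, then $y-x+K(x)\subseteq K(x)$.
- **(K3)** For each $v\in U$ there are $p\in U$ and $a>0$ such that $p-x+e\in K(x)$ whenever $x\in U\cap B(v,a)$ and $\|e\|\le a$.

LEMMA 3. *Let $U\subseteq E$ be nonempty, closed and convex, and let $T$ be $w$-quasimonotone with nonempty compact values. Suppose that one of the following holds:*

(a) *$T$ is upper semicontinuous;*

(b) *$T$ is $u$-hemicontinuous and $\operatorname{int}U\neq\emptyset$.*

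*If GVVI (3) has no solution, then $K=K_T$ satisfies (K1)–(K3).*

*Proof.* Property (K1) is clear, and (K2) follows from $w$-quasimonotonicity and $C+\operatorname{int}C\subseteq\operatorname{int}C$. Since there is no solution, $K(v)$ meets $U-v$ for each $v\in U$. In case (a), Lemma 1 now gives (K3).

In case (b), fix $v\in U$. As $\operatorname{int}U$ is dense in $U$, the open set
$$Y=\{y\in\operatorname{int}U\mid y-v\in K(v)\}$$
is nonempty. For each $y\in Y$, $u$-hemicontinuity and the openness of the cones give positive integers $n,k$ such that $w=v+(y-v)/n$ satisfies
$$B(w-v,1/k)\subseteq K(w).$$
By Baire's theorem there are fixed $n,k$ for which the closure of the set $\Omega\subseteq U$ of the corresponding points $w$ contains a ball $B(p,2a)$. We may take $a\le1/k$, and clearly $p\in U$.

Let $x\in U\cap B(v,a)$. For $w\in\Omega$ we have $w-x\in K(w)$. Since $K(x)\neq\emptyset$, (K1) and (K2) give $w-x\in\overline{K(x)}$. Hence $B(p-x,2a)\subseteq\overline{K(x)}$. An open convex set is the interior of its closure, so $B(p-x,a)\subseteq K(x)$. □

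## 4. Families of descent cones

The following result takes the place of the Ky Fan Lemma.

PROPOSITION 2. *On a nonempty weakly compact convex subset $U$ of a Banach space, no family $K$ satisfies (K1)–(K3).*

Throughout this section we suppose that such a family exists. Take the space $X$ from Proposition 1(i), with an LUR norm. The set $U$ is closed, bounded and convex in $X$, and the sets $K(x)\cap X$ satisfy (K1)–(K3) in $X$. We therefore work in $X$ from now on. Put $\Delta=\operatorname{diam}U$, which is positive by (K1) and (K3).

For $x\in U$, $\sigma\in(0,1]$ and $\varepsilon\ge0$, let $D(x,\sigma,\varepsilon)$ be the set of $y\in U$ for which there is $\delta>0$ such that
$$(1-\sigma)x+\sigma y-w+e\in K(w)\qquad\text{for all }w\in U\cap B(x,\varepsilon+\delta),\ \|e\|\le\delta.\tag{6}$$
Thus $(1-\sigma)x+\sigma y$ is a common target of descent for the points near $x$. We abbreviate
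$$D(x,\varepsilon)=D(x,1,\varepsilon),\qquad D(x)=D(x,1,0).$$

These sets are convex, and they decrease as $\varepsilon$ increases. For fixed $y$, the set of triples $(x,\sigma,\varepsilon)$ with $y\in D(x,\sigma,\varepsilon)$ is relatively open, as one sees by halving $\delta$. Consequently, for each $c\in X$, *the function $\operatorname{dist}(c,D(x,\sigma,\varepsilon))$ is upper semicontinuous in $(x,\sigma,\varepsilon)$*.

For $\sigma=1$, (K1) excludes the choice $w=y$ in (6). Hence
$$\|y-x\|\ge\varepsilon\qquad\text{for all }y\in\overline{D(x,\varepsilon)}.\tag{7}$$

LEMMA 4. *Let $v,p,a$ be as in (K3), and let $x\in U\cap B(v,2a/3)$, $\sigma\in(0,1]$ and $\theta\in(0,1)$. Put $b=\theta a/3$ and $y^\theta=(1-\theta)y+\theta p$. Then:*

(i) $p\in D(x,\sigma,b\sigma)$;

(ii) *if $y\in D(x,\sigma,b\sigma)$, then $y\in D(x)$ and $y^\theta\in D(x,b\sigma)$;*

(iii) *if $y\in D(x,b\sigma)$, then $y^\theta\in D(x,\sigma,b\sigma)$.*

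*Moreover, $v\in\overline{D(v)}$ for every $v\in U$.*

*Proof.* Put $r=(1-\sigma)(x-w)/\sigma$. After division by $\sigma$ and a change of $\delta$, the inclusion in (6) reads
$$y-w+r+e\in K(w).$$
If $\delta$ is small and $w\in U\cap B(x,b\sigma+\delta)$, then $\|w-v\|\le a$ and $\|r\|\le\theta a/2$. Thus (i) follows from (K3).

In (ii), the term $r$ can be absorbed in $e$ when $w$ is close to $x$, so $y\in D(x)$. The other assertions of (ii) and (iii) follow from (K1), (K3) and the identities
$$y^\theta-w+e=(1-\theta)(y-w+r)+\theta\Bigl(p-w+\frac{e-(1-\theta)r}{\theta}\Bigr),$$
$$y^\theta-w+r+e=(1-\theta)(y-w)+\theta\Bigl(p-w+\frac{r+e}{\theta}\Bigr).$$
Finally, (i) with $x=v$ shows that $(1-\sigma)v+\sigma p\in D(v)$. Let $\sigma\to0$. □

The next lemma is the only place in this section where (K2) is used.

LEMMA 5. *Let $D=D(x,\sigma,\varepsilon)$ be nonempty, let $c\in X$ and $\eta>0$, and let $\rho$ be the point of $\overline D$ nearest to $c$. For $t\in(0,1)$ put*
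$$x_t=x+t\sigma(\rho-x),\qquad\sigma_t=\frac{\sigma(1-t)}{1-t\sigma},\qquad\varepsilon_t=(1-t)\varepsilon+t\eta,$$
*and $D_t=D(x_t,\sigma_t,\varepsilon_t)$. Then $\operatorname{dist}(c,D_t)\ge\operatorname{dist}(c,D)$ for all sufficiently small $t$.*

*Proof.* Put $m=\|\rho-c\|$. We may assume $m>0$. We first show that, for every $t$,
$$y\in D_t,\ \ \|y-\rho\|\le\eta\quad\Longrightarrow\quad\|y-c\|\ge m.\tag{8}$$
Let $\delta$ be the constant in (6) for $y\in D_t$, and put
$$q=(1-\sigma)x+\sigma\rho,\qquad f=(1-\sigma_t)x_t+\sigma_ty.$$
Since $(1-\sigma_t)(1-t\sigma)=1-\sigma$, we have
$$x_t=(1-t)x+tq,\qquad q=(1-\sigma_t)x_t+\sigma_t\rho.$$
Hence $\|f-q\|\le\eta$ and
$$f=(1-\sigma)x+\sigma\tilde y,\qquad\text{where }\ \tilde y=\rho+\frac{\sigma_t}{\sigma}(y-\rho),\quad0<\frac{\sigma_t}{\sigma}\le1.$$

Take $w\in U\cap B(x,\varepsilon+\delta)$. The point $w'=(1-t)w+tf$ lies in $U\cap B(x_t,\varepsilon_t+\delta)$, so $f-w'\in K(w')$. Both $f-w'$ and $w'-w$ are positive multiples of $f-w$. By (K1) and (K2),
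$$\tau(f-w)+K(w)\subseteq K(w)\qquad\text{for all }\tau>0.$$
It follows from (6) that $(1-\tau)\tilde y+\tau y_0\in D$ for all $y_0\in D$ and $\tau\in(0,1)$. Thus $\tilde y\in\overline D$ and $\|\tilde y-c\|\ge m$. Convexity of the norm now gives (8).

Put $\nu=\min\{1/2,\eta/(2\Delta)\}$. By local uniform rotundity there is $\kappa>0$ such that
$$\|(1-\nu)\rho+\nu y-c\|\le m-\kappa\qquad\text{whenever }\|y-c\|\le m,\ \|y-\rho\|\ge\eta.\tag{9}$$
Indeed, for $\nu=1/2$ this follows from the definition, and for smaller $\nu$ it follows by convexity.

Fix $y_0\in D$ with $\|y_0-\rho\|<\min\{\kappa,\eta/2\}$. For all small $t$ we have $y_0\in D_t$. Suppose that, for such a $t$, some $y\in D_t$ satisfies $\|y-c\|<m$. Then $\|y-\rho\|>\eta$ by (8). The point $y_1=(1-\nu)y_0+\nu y$ belongs to $D_t$, and $\|y_1-\rho\|\le\eta$. By (9), $\|y_1-c\|<m$, which contradicts (8). □

We now repeat this step while the radius $\varepsilon$ tends to zero. This yields a conclusion about a single point.

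LEMMA 6. *Let $v,p,a$ be as in (K3), let $x_0\in U\cap B(v,a/3)$, and let*
$$0<\sigma_0\le\min\{1/2,\ a/(3\Delta)\},\qquad\theta\in(0,1),\qquad b=\theta a/3.$$
*For each $c\in X$ there is $\bar y\in U$ such that $x^*=(1-\sigma_0)x_0+\sigma_0\bar y$ satisfies*
$$\max\bigl\{\operatorname{dist}(c,D(x_0,\sigma_0,b\sigma_0)),\ \|\bar y-c\|\bigr\}\le\operatorname{dist}(c,D(x^*))+\theta\Delta.\tag{10}$$

*Proof.* Put
$$\mu(x,\sigma)=\operatorname{dist}(c,D(x,\sigma,b\sigma)),\qquad\mu_0=\mu(x_0,\sigma_0),\qquad\omega(\sigma)=\frac{\sigma_0-\sigma}{1-\sigma}.$$
Let $S$ consist of the pairs $(x,\sigma)\in U\times(0,\sigma_0]$ such that, for some $y\in U$,
$$x=(1-\omega(\sigma))x_0+\omega(\sigma)y,\qquad\max\{\mu_0,\|y-c\|\}\le\mu(x,\sigma).\tag{11}$$
Since $0\le\omega(\sigma)\le\sigma_0$, these points $x$ lie in $B(v,2a/3)$. Hence $D(x,\sigma,b\sigma)\ne\emptyset$ by Lemma 4(i).

We have $(x_0,\sigma_0)\in S$, with $y$ the point of $\overline{D(x_0,\sigma_0,b\sigma_0)}$ nearest to $c$. Also, $S$ is closed in $U\times(0,\sigma_0]$. Indeed, $\mu$ is upper semicontinuous, $y$ depends continuously on $(x,\sigma)$ for $\sigma<\sigma_0$, and the only possible limit with $\sigma=\sigma_0$ is $(x_0,\sigma_0)$.

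Order $S$ by
$$(x,\sigma)\preceq(x',\sigma')\quad\Longleftrightarrow\quad\|x'-x\|\le2\Delta(\sigma-\sigma').$$
We claim that every $(x,\sigma)\in S$ has a successor with smaller second entry. Apply Lemma 5 with $\varepsilon=b\sigma$ and $\eta=b\sigma^2/2$. For $t\le1/2$,
$$b\sigma_t\ge b\sigma(1-t)(1+t\sigma)\ge\varepsilon_t,$$
so $\mu(x_t,\sigma_t)\ge\mu(x,\sigma)$ for small $t$. Moreover,
$$1-\omega(\sigma_t)=(1-t\sigma)(1-\omega(\sigma)).$$
Thus $x_t$ has the form required in (11), with $y$ replaced by a convex combination of $y$ and $\rho$. As $\|\rho-c\|=\mu(x,\sigma)$, we obtain $(x_t,\sigma_t)\in S$. Finally,
$$\sigma-\sigma_t=\frac{t\sigma(1-\sigma)}{1-t\sigma}\ge\frac{t\sigma}2,\qquad\|x_t-x\|\le t\sigma\Delta,$$
which proves the claim.

As in Brézis and Browder (1976), start from $(x_0,\sigma_0)$ and choose $(x_{n+1},\sigma_{n+1})\succeq(x_n,\sigma_n)$ in $S$ with
$$\sigma_{n+1}\le2^{-n}+\inf\{\sigma\mid(x,\sigma)\in S,\ (x,\sigma)\succeq(x_n,\sigma_n)\}.$$
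This sequence converges to some $(x^*,\sigma^*)$. If $\sigma^*>0$, the limit belongs to $S$ and follows every term. A successor of the limit with smaller second entry then contradicts the choice of $\sigma_{n+1}$ for large $n$. Hence $\sigma^*=0$. The points $y_n$ from (11) therefore converge to some $\bar y\in U$, and $x^*=(1-\sigma_0)x_0+\sigma_0\bar y$.

Let $y\in D(x^*)$. Then $y\in D(x_n,b\sigma_n)$ for large $n$, so $y^\theta\in D(x_n,\sigma_n,b\sigma_n)$ by Lemma 4(iii). Consequently,
$$\max\{\mu_0,\|y_n-c\|\}\le\|y^\theta-c\|\le\|y-c\|+\theta\Delta.$$
Letting $n\to\infty$ and taking the infimum over $y$ gives (10). □

The last lemma is a stable form of the standard link between Fréchet differentiability and strong convergence.

LEMMA 7. *Let $\mathcal A$ be a nonempty family of nonempty convex subsets of $U$, and put*
$$M(\cdot)=\sup_{A\in\mathcal A}\operatorname{dist}(\cdot,A).$$
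*Suppose that this convex, $1$-Lipschitz function is Fréchet differentiable at a point $c\notin U$. Then there is $z\in X$ with the following property. For each $r>0$ there is $\delta>0$ such that $\|y-z\|<r$ whenever $A\subseteq U$ is nonempty and convex, $y\in\overline A$, and*
$$\operatorname{dist}(\cdot,A)\le M+\delta\ \text{ on }X,\qquad\operatorname{dist}(c,A)\ge M(c)-\delta,\qquad\|y-c\|\le M(c)+\delta.\tag{12}$$

*Proof.* Put $\xi=M'(c)$. We have $\|\xi\|\le1$ and $M(c)>0$. Consider any sequences $A_n,y_n$ satisfying (12) with $\delta_n\to0$; such sequences exist by the definition of $M$. Let $\xi_n$ be a subgradient of $\operatorname{dist}(\cdot,A_n)$ at $c$. For every $h\in X$,
$$\langle\xi_n,h\rangle\le\operatorname{dist}(c+h,A_n)-\operatorname{dist}(c,A_n)\le M(c+h)-M(c)+2\delta_n.$$
Fréchet differentiability gives $\xi_n\to\xi$ in norm.

The first inequality with $h=y_n-c$ gives $\langle\xi_n,c-y_n\rangle\ge M(c)-\delta_n$. Hence
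$$\langle\xi,c-y_n\rangle\to M(c),\qquad\|c-y_n\|\to M(c),$$
and in particular $\|\xi\|=1$. By reflexivity, there is $z$, depending only on $c$ and $M$, such that
$$\|c-z\|=\langle\xi,c-z\rangle=M(c).$$
Then $\|(c-y_n)+(c-z)\|\to2M(c)$, and local uniform rotundity yields $y_n\to z$. Since the sequences were arbitrary, the lemma follows. □

*Proof of Proposition 2.* Put
$$M(\cdot)=\sup_{x\in U}\operatorname{dist}(\cdot,D(x)).$$
Choose a point $c\notin U$ at which $M$ is Fréchet differentiable, and let $z$ be given by Lemma 7. We proceed in three steps.

(i) *We have $z\in U$ and $\operatorname{dist}(c,D(z))=M(c)$.* For $\kappa\in(0,1)$, apply Proposition 1(iv), with constant $\kappa^2$, to
$$\psi(x)=\operatorname{dist}(c,D(x))-\kappa\|x-c\|,\qquad x\in U.$$
Let $v$ be the resulting point, and put $m=\operatorname{dist}(c,D(v))$. Then
$$m\ge M(c)-\kappa\Delta-\kappa^2.\tag{13}$$

Apply Lemma 6 with $x_0=v$, a fixed admissible $\sigma_0$, and any $\theta$. By Lemma 4(ii), the first entry of the maximum in (10) is at least $m$. Therefore
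$$\begin{aligned}\psi(x^*)&\ge\max\{m,\|\bar y-c\|\}-\theta\Delta-\kappa(1-\sigma_0)\|v-c\|-\kappa\sigma_0\|\bar y-c\|\\&\ge\psi(v)+\kappa\sigma_0(\|v-c\|-m)-\theta\Delta.\end{aligned}$$
On the other hand, $\psi(x^*)\le\psi(v)+\kappa^2\sigma_0\Delta$. Letting $\theta\to0$, we obtain
$$\|v-c\|\le m+\kappa\Delta\le M(c)+\kappa\Delta.\tag{14}$$
Since $v\in\overline{D(v)}$, (13), (14) and Lemma 7 show that $v\to z$ as $\kappa\to0$. Assertion (i) now follows from (13) and upper semicontinuity.

(ii) *Passage to a fixed positive radius near $z$.* Let $p,a$ be given by (K3) at $z$. Put $N=U\cap B(z,a/3)$, and fix $\sigma_0$ as in Lemma 6. Let $\delta$ be given by Lemma 7 for $r=a/3$. Choose $\theta\in(0,1)$ with
$$(2\Delta+3)\theta\le\delta,\qquad\theta<\operatorname{dist}(c,U),$$
and put $\varepsilon=\theta a\sigma_0/3$.

By Lemma 4(i),(ii), the sets $D(x,\varepsilon)$, $x\in N$, are nonempty. By Lemma 4(ii) and (10), for all $x\in N$ and $h\in X$,
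$$\operatorname{dist}(h,D(x,\varepsilon))\le\operatorname{dist}(h,D(x,\sigma_0,\varepsilon))+\theta\Delta\le M(h)+2\theta\Delta.$$
Thus the function $M_1(\cdot)=\sup_{x\in N}\operatorname{dist}(\cdot,D(x,\varepsilon))$ satisfies
$$M_1\le M+2\theta\Delta,\qquad M_1(c)\ge M(c),\tag{15}$$
where the second inequality follows from (i) and $D(z,\varepsilon)\subseteq D(z)$.

Choose $c_1\in B(c,\theta)$ at which $M_1$ is Fréchet differentiable. Then $c_1\notin U$. For $x\in N$, let $\rho(x)$ be the point of $\overline{D(x,\varepsilon)}$ nearest to $c_1$. We claim that
$$x\in N,\ \ \operatorname{dist}(c_1,D(x,\varepsilon))\ge M_1(c_1)-\theta\quad\Longrightarrow\quad\rho(x)\in N.\tag{16}$$
Indeed, (15) and the Lipschitz property give
$$\operatorname{dist}(c,D(x,\varepsilon))\ge M(c)-3\theta,\qquad\|\rho(x)-c\|\le M(c)+(2\Delta+2)\theta.$$
So (12) holds for $A=D(x,\varepsilon)$ and $y=\rho(x)$, and (16) follows.

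(iii) *The contradiction.* Apply Lemma 7 to $M_1$ at $c_1$. It gives a point $z_1$ and, for $r=\varepsilon/4$, a number $\delta_1\in(0,\theta]$. The set
$$Z=\{x\in N\mid\operatorname{dist}(c_1,D(x,\varepsilon))\ge M_1(c_1)-\delta_1\}$$
is nonempty and closed. For $x\in Z$ we have $\rho(x)\in N$ and $\|\rho(x)-z_1\|<\varepsilon/4$. By Lemma 5 with $\sigma=1$ and $\eta=\varepsilon$, the point $x_t=(1-t)x+t\rho(x)$ belongs to $Z$ for small $t>0$.

Apply Proposition 1(iv) to $-\|\cdot-z_1\|$ on $Z$, with constant $\varepsilon/(4\Delta)$. We obtain $x\in Z$ such that, for small $t>0$,
$$\|x-z_1\|\le\|x_t-z_1\|+\frac{\varepsilon}{4\Delta}\|x_t-x\|\le(1-t)\|x-z_1\|+\frac{t\varepsilon}2.$$
Hence $\|x-z_1\|\le\varepsilon/2$, and so $\|x-\rho(x)\|<3\varepsilon/4$. This contradicts (7). □

## 5. Existence results

We begin with a single inequality, for which no product structure is needed.

THEOREM 1. *Let $U$ be a nonempty closed convex subset of a Banach space $E$. Let $T:U\to2^{L(E,F)}$ be $w$-quasimonotone, with nonempty compact values. Suppose that $U$ is weakly compact or, more generally, that $T$ is coercive. Suppose also that one of the following holds:*

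(a) *$T$ is upper semicontinuous;*

(b) *$T$ is $u$-hemicontinuous and $\operatorname{int}U\ne\emptyset$.*

*Then GVVI (3) has a solution.*

*Proof.* Suppose that there is no solution. By Lemma 3, $K=K_T$ satisfies (K1)–(K3). Let $V,\tilde v$ be as in Definition 1(c), and let $p,a$ be given by (K3) at $\tilde v$. Put $u_0=\tilde v+t(p-\tilde v)$, where $t\in(0,1)$ and $t\|p-\tilde v\|<a/2$. For all $u\in U$ close enough to $u_0$,
$$u-\tilde v=t\Bigl(p-u+(u-\tilde v)+\frac{u-u_0}{t}\Bigr)\in K(u).$$
Hence $\tilde v-u\notin K(u)$, and so $u\in V$. Thus $V$ contains a relative neighbourhood of $u_0$ in $U$. Every bounded closed convex subset of $U$ can be mapped into this neighbourhood by a homothety with centre $u_0$, and is therefore weakly compact.

Choose a closed ball $B$ whose interior contains $V$ and, in case (b), meets $\operatorname{int}U$. The set $W=U\cap B$ is convex and weakly compact, and the restriction of $T$ to $W$ satisfies (a) or (b).

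The GVVI on $W$ has no solution. Indeed, at $x\in W\cap V$, any vector in $K(x)\cap(U-x)$ has a positive multiple in $W-x$. At $x\in W\setminus V$, we have $\tilde v-x\in K(x)$. By Lemma 3, (K1)–(K3) hold on $W$, contrary to Proposition 2. □

We can now prove the main result.

THEOREM 2. *Let $U$ be given by (1). Let $G$ be relatively $w$-quasimonotone, and let $G^{(\alpha)}$ have compact values. Suppose that $U$ is weakly compact or, more generally, that $G^{(\beta)}$ is coercive. Suppose also that one of the following holds:*

(a) *$G^{(\alpha)}$ is upper semicontinuous;*

(b) *$G^{(\alpha)}$ is upper semicontinuous along segments and $\operatorname{int}U\ne\emptyset$;*

(c) *$U$ is weakly compact, $G^{(\alpha)}$ is $u$-hemicontinuous, and its values are norm compact sets of operators that map weakly convergent sequences to norm convergent ones.*

*Then SGVVI (2) has a solution.*

*Proof.* Suppose that there is no solution, so that some index is active at each point of $U$.

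*Cases (a) and (b).* By Lemma 2, all indices active at $u$ have the same ratio, which we denote by $\lambda(u)$. By Lemma 1, an index active at $u$ remains active at the nearby points of any segment through $u$. Thus $\lambda(\cdot)$ is locally constant on segments. Since $U$ is convex, $\lambda(\cdot)$ equals a constant $\lambda$.

Put $J=\{s\in I\mid\lambda_s=\lambda\}$. Let $E_J$ be the closed subspace of families vanishing outside $J$, and let $V,\tilde v$ be given by coercivity. Define
$$U_J=\{d\in E_J\mid\tilde v+d\in U\},\qquad T(d)=\{g|_{E_J}\mid g\in G^{(\alpha)}(\tilde v+d)\}.$$
On $E_J$ we have $G^{(\beta)}(u)=\lambda G^{(\alpha)}(u)$. Hence $T$ is $w$-quasimonotone. It is also coercive, with the set $(V-\tilde v)\cap E_J$ and the point $0$. It has compact values and inherits the continuity property of $G^{(\alpha)}$.

The coordinate projection $E\to E_J$ is bounded by the closed graph theorem, and is therefore open. It maps $U-\tilde v$ into $U_J$. So in case (b), $U_J$ has an interior point in $E_J$.

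Theorem 1 now gives a solution $d\in U_J$ of the GVVI for $T$. No index in $J$ is active at $\tilde v+d$, which contradicts the definition of $J$.

*Case (c).* Here we combine the argument of Allevi et al. (2004) with that of Aussel and Hadjisavvas (2004). Write $K=K_{G^{(\alpha)}}$ and
$$A(v)=\{u\in U\mid v-u\notin K(v)\}.\tag{17}$$
Let $u_n\in A(v)$ converge weakly to $u$, and take $g_n\in G^{(\alpha)}(v)$ with $g_n(v-u_n)\notin-\operatorname{int}C$. Along a subsequence, $g_n\to g\in G^{(\alpha)}(v)$ in norm. Then $g_n(v-u_n)\to g(v-u)$, so $u\in A(v)$. By the Eberlein–Šmulian theorem, $A(v)$ is weakly compact.

Suppose that a convex combination $z$ of $v^1,\dots,v^n\in U$ lies in none of the sets $A(v^j)$. The cones $K(v^j)$ are open, so $v^j-x\in K(v^j)$ for all $j$ and all $x\in U$ near $z$. Applying (5) and taking the convex combination, we get
$$G^{(\beta)}(x)(z-x)\subseteq-C.$$
Take $d\in K(z)\cap(U-z)$ supported in one block, and put $x=z+td$ with $t>0$ small. Then $G^{(\beta)}(x)d\subseteq C$. But $u$-hemicontinuity gives $d\in K(x)$, and hence $G^{(\beta)}(x)d\subseteq-\operatorname{int}C$, because $d$ is supported in one block. This is impossible, as $C\cap(-\operatorname{int}C)=\emptyset$.

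Proposition 1(v) therefore gives $u\in\bigcap_{v\in U}A(v)$. Take $d\in K(u)\cap(U-u)$. For small $t>0$, $u$-hemicontinuity gives $td\in K(u+td)$, that is, $u\notin A(u+td)$. This is a contradiction. □

For equal weights the conclusion is stronger, and $u$-hemicontinuity suffices in case (b).

COROLLARY 1. *Let $U$ be given by (1), and let $G$ be relatively $w$-quasimonotone with $\alpha=\beta$. Suppose that $G^{(\alpha)}$ is coercive and has compact values. If $G^{(\alpha)}$ is upper semicontinuous, or if it is $u$-hemicontinuous and $\operatorname{int}U\neq\emptyset$, then some $u^*\in U$ satisfies both (2) and*
$$\sum_{s\in I}\alpha_sG_s(u^*)(u_s-u^*_s)\not\subseteq-\operatorname{int}C\qquad\forall u\in U.$$

*Proof.* Apply Theorem 1 to $G^{(\alpha)}$. To obtain (2), vary one coordinate of $u$ at a time. □

Theorem 2(a) also covers the full product $\prod_sE_s$ with its product topology, when all the $U_s$ are weakly compact. Indeed, after a suitable rescaling of the norms, $\prod_sU_s$ is weakly compact in the $\ell_2$-sum of the $E_s$. Restriction of the operators to this sum preserves the assumptions.

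Theorem 2(c) contains Theorem 1 of Allevi et al. (2004) when the compactness assumed there is read as norm compactness. That paper specifies the strong operator topology, but its proof uses the weak closedness of the sets (17), which can fail for values compact only in that topology. Cases (a) and (b) do allow such values.

We end with an example of this failure. Let $E=\mathbf R\times\ell_2$, regarded as one block, and let $F=\mathbf R$, $C=\mathbf R_+$ and $U=[-1,1]\times B(0,1)$. Denote by $(e_n)$ the unit vector basis of $\ell_2$. For $u=(\tau,y)$ put
$$g_n(u)=\bigl(\tau+1-y_n,\ y+(\tau-1)e_n\bigr),\qquad g_\infty(u)=(\tau+1,\ y),$$
and let $T(u)=\{g_n(u)\mid1\le n\le\infty\}$.

Each $g_n$ satisfies $\langle g_n(u)-g_n(v),u-v\rangle=\|u-v\|^2$, so $T$ is $w$-pseudomonotone. The $g_n$ have a common Lipschitz constant, and $g_n(u)\to g_\infty(u)$ weakly. Hence $T$ is upper semicontinuous with compact values, and Theorem 1 applies.

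The points $u^n=(0,e_n)$ solve (3), since $g_n(u^n)=0$. Their weak limit $0$ does not, since $(-1,0)\in K_T(0)$. For $v=(-1/2,0)$ we have
$$\langle g_n(v),v-u^n\rangle=5/4,\qquad T(v)v=\{-1/4\}.$$
Thus $u^n\in A(v)$ for all $n$, while $0\notin A(v)$. Neither the solution set nor $A(v)$ is weakly closed.

The same descent cones arise from the single-valued mapping $d\mapsto(\langle g_n(u),d\rangle)_{n\ge1}$, with values in the space of convergent sequences ordered by its positive cone. Its value at $u=0$ is not completely continuous. So the difficulty overcome by Proposition 2 is already present for single-valued Lipschitz mappings.
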